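\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\im}{\operatorname{im}}

\title{\LARGE \bf The Price of Feedback in Input Estimation for Linear Dynamical Systems: Optimal Bias--Variance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the $L$-Lipschitz inputs of a known linear system can be recovered from $T$ noisy outputs when the noise is bounded by $b$. Curi, Levy and Krause bounded the error by a bias--variance program. We show that their bound can exceed the optimal error by an unbounded factor in open loop, and that no estimator can always attain it in closed loop. We then determine the correct bounds. In closed loop, an efficient estimator attains the best bias--variance trade-off in hindsight plus a term of order $b\sqrt{L\log T}$, at all times simultaneously and without stability or mixing assumptions. Both terms are necessary. In open loop, we compute the minimax error of every single-input time-varying system within a factor of four.
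\end{abstract}

\section{INTRODUCTION}

An observer who knows a dynamical system and records its noisy outputs often wants to know which inputs were applied. This problem is classical in filtering \cite{gillijns,yong}. It also arises in \emph{Learning-from-Observations} (LfO), where a learner imitates an expert whose actions are hidden \cite{liu,torabi}.

Curi, Levy and Krause \cite{curi} model the input as a Lipschitz function of time and of the current output. Their estimator, AdaL-IE, chooses weights by minimizing a high-probability error bound. That bound is their main result \cite[Proposition 1]{curi}, and it leaves two questions.

The first is whether the bound is optimal. The second concerns feedback, the case of interest in LfO. The concentration step in \cite{curi} holds for fixed weights. Under feedback the minimizing weights depend on the outputs, and so on the noise that they are meant to average out.

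\textbf{Our Contributions:}
We answer both questions.
\begin{itemize}
\item We design the Anchored Input Estimator (Anc-IE). Its closed-loop error is $O(\rho+\Pi)$, where $\rho$ is the best bias--variance trade-off on the realized trajectory and $\Pi$, of order $b\sqrt{L\log T}$, is the \emph{price of feedback} (Theorem~\ref{thm:upper}). The bound covers the whole feedback law, has no explicit dependence on dimension, and needs only a very rough range for $L$.
\item Both terms are necessary, including the logarithm in $\Pi$ (Proposition~\ref{prop:rho} and Theorem~\ref{thm:price}).
\item For stable time-invariant systems, the price vanishes exactly when $\im A\cap\im B=\{0\}$. It has order $Lb$ when $A$ is invertible, $C$ is injective and $L$ is small (Theorem~\ref{thm:lti}). The same construction shows that no estimator always meets the bound of \cite{curi} in closed loop.
\item In open loop we characterize the minimax error of every time-varying system, within a factor of four for scalar inputs (Theorem~\ref{thm:open}). The characterizing quantity never exceeds the bound of \cite{curi} and can be smaller by an unbounded factor.
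\end{itemize}

\subsection{Related Work}
Kalman-type input estimators \cite{gillijns,yong} are unbiased and do not use the regularity of the input. AdaL-IE builds on the weighted nearest-neighbor rule of Anava and Levy \cite{anava}, from which our benchmark $\rho$ also comes.

In open loop, input estimation is a linear inverse problem over a convex set. Under Gaussian noise, Donoho \cite{donoho} showed that affine estimators of a linear functional are nearly minimax. Juditsky and Nemirovski treated other observation schemes \cite{jn09} and, up to logarithmic factors, vector targets \cite{jn17}. Foucart and Paouris \cite{foucart} treated moments of the error under log-concave noise. Theorem~\ref{thm:open} follows this line. It adds a bound for bounded noise that is tight uniformly in the confidence level, using the $\ell_1$--$\ell_2$ splitting known from Rademacher sums \cite{montgomery}.

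For dependent data, the closest result is that of Delattre and Ga\"iffas \cite{delattre}. They bound the error of kernel regression at a fixed point in terms of the number of nearby visits, without mixing. They need the noise to be centered given the covariate. This fails here, because one measurement error enters both the covariate $y_t$ and the reconstructed input.

It is well known that feedback can destroy identifiability \cite{gustavsson}. In imitation learning, confounding has been handled with instruments or proxies when actions are recorded \cite{swamy,bo}. In inverse optimal control, observation noise has been handled using its known moments \cite{wang}. We know of no earlier matching bounds with hidden inputs and an unknown noise law.

Our proofs borrow three further ideas: intersecting confidence sets to adapt to smoothness \cite{lepski,goldenshluger}, taking union bounds over data points as in sample compression \cite{kontorovich}, and using lagged outputs as instruments \cite{swamy}.

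\section{BACKGROUND AND PROBLEM STATEMENT}

\subsection{Mathematical Notation}
The Euclidean norm and its operator norm are written $\|\cdot\|$, and $v[i]$ is an entry of $v$. The probability simplex in $\mathbb{R}^T$ is $\Delta_T$. A \emph{sign} is a random variable with values $\pm1$. Throughout, $T\ge2$, $0<\beta<1/8$, and logarithms are natural.

\subsection{Input Estimation in Linear Dynamical Systems}
The state, input and output have dimensions $n_x,n_u,n_y$ and satisfy
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t+\epsilon_t,\qquad y_t=C_tx_t+\nu_t .
\end{equation}
Write $\Phi_{(t,i)}=A_{t-1}\cdots A_i$, $\Phi_{(t,t)}=I$ and $p_t=(t,y_t)$. List the noise terms in order of occurrence as $\xi_{2t}=\nu_t$ and $\xi_{2t+1}=\epsilon_t$.

\begin{definition}[Strong Observability]
The system is \emph{strongly observable with window $r$} if, without noise, $y_t,\dots,y_{t+r}$ determine $x_t$ and $u_t$ for every $t$.
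\end{definition}

\begin{assumption}[System]\label{as:sys}
The system is known and strongly observable with window $r$. The learner sees $y_0,\dots,y_{T+r-1}$.
\end{assumption}

By linearity, there are then matrices $D_{t,j}$ such that, for $0\le t<T$,
\begin{equation}\label{eq:z}
z_t:=\sum_{j=0}^rD_{t,j}y_{t+j}=u_t+\sum_{j=0}^{2r}M_{t,j}\xi_{2t+j}.
\end{equation}
Here $M_{t,2j}=D_{t,j}$ and
\[
M_{t,2j+1}=\sum_{k>j}D_{t,k}C_{t+k}\Phi_{(t+k,t+j+1)}.
\]
Set $\gamma_j=\max_t\|M_{t,j}\|$ and $\gamma=\sum_j\gamma_j$.

\begin{remark}
If $B_t=C_t=I$, take $z_t=y_{t+1}-A_ty_t$. Then $\gamma_0=\max_t\|A_t\|$ and $\gamma=\gamma_0+2$.
\end{remark}

\begin{assumption}[Inputs]\label{as:in}
We have $u_t=f(p_t)$, where $f$ is unknown and $L$-Lipschitz for a known pseudometric $d$ on time--output pairs. Moreover, $d((t,y),(t,y'))\le\kappa\|y-y'\|$.
\end{assumption}

\begin{remark}
The distance used in \cite{curi} is
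\[
d_\star((t,y),(t',y'))=|t-t'|+\|y-y'\|,
\]
for which $\kappa=1$. Open loop is the case $\kappa=0$.
\end{remark}

\begin{assumption}[Noise]\label{as:noise}
The sequence $\xi_i$ is adapted to a filtration $(\F_i)_{i\ge-1}$, and $x_0$ is $\F_{-1}$-measurable. For a known $b>0$, $\|\xi_i\|\le b$ and $\E[\xi_i\mid\F_{i-1}]=0$.
\end{assumption}

\begin{remark}
This covers independent bounded centered noise, and it implies that distinct noise terms are uncorrelated. An \emph{instance} is a choice of $f$ and of a law for $(x_0,\xi)$ satisfying Assumptions~\ref{as:in} and~\ref{as:noise}.
\end{remark}

\subsection{The AdaL-IE Bound}
We recall the bound of \cite{curi} for $B_t=C_t=I$. It assumes that $H_\tau=\sum_{i=1}^{\tau}\Phi_{(\tau,i)}$ is invertible and that $x_0$ equals a known $\hat x_0$ plus a noise term. For $\alpha\in\Delta_T$, the estimate of $u_t$ is
\begin{equation}\label{eq:adal}
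\sum_{\tau=1}^T\alpha[\tau]H_\tau^{-1}(y_\tau-\Phi_{(\tau,0)}\hat x_0).
\end{equation}
Put $P_{\tau,i}=\|H_\tau^{-1}\Phi_{(\tau,i)}\|$, $V=36b^2(1+\sqrt{\log(1/\beta)})^2$, and
\begin{align*}
q_t[\tau]&=\textstyle\sum_{i=0}^{\tau-1}P_{\tau,i+1}\,d(p_i,p_t),\\
Q[\tau,\tau']&=\textstyle\sum_{i=0}^{\min\{\tau,\tau'\}}P_{\tau,i}P_{\tau',i}+\|H_\tau^{-1}\|^2\mathbf 1_{\tau=\tau'}.
\end{align*}
AdaL-IE uses the minimizer of
\begin{equation}\label{eq:B}
\mathcal B_t^2=2\min_{\alpha\in\Delta_T}\left\{V\alpha^\top Q\alpha+L^2(q_t^\top\alpha)^2\right\}.
\end{equation}
When $q_t$ is deterministic, the proof in \cite{curi} shows that its error is at most $\mathcal B_t$ with probability at least $1-\beta$. This is the guarantee with which we compare.

\section{ANCHORED INPUT ESTIMATOR}

\subsection{Estimator Architecture}
Suppose the learner knows that $0<L_-\le L\le L_+$. Let $\mathcal R$ be the set of powers of two in $[\gamma b/(L_+\sqrt T),\,2\gamma b/L_-]$, and put
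\[
\ell=\log\left(2|\mathcal R|T^2/\beta\right).
\]
Thus $\ell=O(\log(T/\beta))$ even if $L_+/L_-=e^T$.

For an \emph{anchor} $a\in\{0,\dots,T-1\}$ and a scale $R\in\mathcal R$, define weights on $0\le s<T$ by
\begin{equation}\label{eq:w}
w_s=\mathbf 1_{s\ge a}\min\left\{1,\,T^{\,2-d(p_s,p_a)/R}\right\}.
\end{equation}
Their sum $W$ lies in $[1,T]$. Set
\begin{align*}
m_{a,R}&=\frac1W\sum_sw_sz_s,\\
\delta_{a,R}&=3\gamma b\sqrt{\frac{\ell}{W}}+\frac{2\gamma_0\kappa b^2\log T}{R}.
\end{align*}

Two features of \eqref{eq:w} matter. The weights are centered at an earlier data point, so they do not depend on future noise. They also decay smoothly, so $\nu_s$ has little influence on its own weight.

\subsection{Optimization Algorithm}
Let $p$ be any time--output pair, and let $p_{s^*}$ be a nearest point to it among $p_0,\dots,p_{T-1}$. For each $R\in\mathcal R$ with $R\ge d(p_{s^*},p)$, let $a(R)$ be the \emph{first} time $s$ with $d(p_s,p)\le R$. Anc-IE solves
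\begin{equation}\label{eq:prog}
\begin{aligned}
\min_{v,\;L'\ge0}\ &L'\quad\text{subject to}\\
&\|v-z_{s^*}\|\le\gamma b+L'd(p_{s^*},p),\\
&\|v-m_{a(R),R}\|\le\delta_{a(R),R}+4L'R ,
\end{aligned}
\end{equation}
where the last constraint is imposed for all such $R$. It returns a minimizing $v$ as $\hat f(p)$, and sets $\hat u_t=\hat f(p_t)$. This is a feasible second-order cone program in $n_u+1$ variables. Forming it takes $O(|\mathcal R|T)$ distance evaluations.

The hindsight benchmark and the price of feedback are
\begin{align}
\rho(p)&=\min_{\alpha\in\Delta_T}\Big\{L\sum_{s=0}^{T-1}\alpha[s]\,d(p_s,p)+\gamma b\sqrt\ell\,\|\alpha\|\Big\},\label{eq:rho}\\
\Pi&=b\sqrt{\gamma_0\kappa L\log T}.\notag
\end{align}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:sys}--\ref{as:noise}, with probability at least $1-\beta$, every time--output pair $p$ satisfies
\[
\|\hat f(p)-f(p)\|\le44\,\rho(p)+16\,\Pi .
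\]
In particular, $\|\hat u_t-u_t\|\le44\rho(p_t)+16\Pi$ for all $t<T$. Moreover, $\|\hat u_t-u_t\|\le2\gamma b$ almost surely.
\end{theorem}

We need two lemmas. The first is a form of Pinelis' inequality \cite{pinelis}, proved here for completeness.

\begin{lemma}\label{lem:pin}
Let $X_i$ be a finite martingale difference sequence in Euclidean space, with $\|X_i\|\le c_i$ for predictable $c_i$. For $\sigma,\lambda>0$,
\[
\PP\Big(\big\|\textstyle\sum_iX_i\big\|>\sigma\sqrt{2\lambda},\ \sum_ic_i^2\le\sigma^2\Big)\le2e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
Suppose $\E X=0$ and $\|X\|\le c$. The variable $\|x\|^2+2\langle x,X\rangle+c^2$ dominates $\|x+X\|^2$. It lies in $[(\|x\|-c)^2,(\|x\|+c)^2]$, and its mean is the midpoint. Since $v\mapsto\cosh\sqrt v$ is convex and increasing,
\[
\E\cosh\|x+X\|\le\cosh\|x\|\cosh c\le e^{c^2/2}\cosh\|x\|.
\]
Iterating conditionally gives, for $\theta>0$,
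\[
\E\Big[\cosh\big(\theta\|\textstyle\sum_iX_i\|\big)\,e^{-\theta^2\sum_ic_i^2/2}\Big]\le1.
\]
Apply Markov's inequality with $\theta=\sqrt{2\lambda}/\sigma$.
\end{proof}

\begin{lemma}\label{lem:noise}
With probability at least $1-\beta$, for all $a$ and $R$,
\[
\Big\|\frac1W\sum_sw_s(z_s-u_s)\Big\|\le\delta_{a,R}.
\]
\end{lemma}

\begin{proof}
Fix $a,R$ and put $\chi=\kappa b\log T/R$. The weight $w_s$ is $\F_{2s}$-measurable. We approximate it by an $\F_{2s-1}$-measurable weight $\tilde w_s$.

For $s\le a$, $w_s$ is deterministic and we set $\tilde w_s=w_s$. Let $s>a$. If $\chi>1/2$, set $\tilde w_s=0$. Otherwise, define $\tilde w_s$ by \eqref{eq:w} with $p_s$ replaced by $(s,C_sx_s)$. These two points are within distance $\kappa b$, so $|\log(\tilde w_s/w_s)|\le\chi$. In all cases,
\[
0\le\tilde w_s\le\min\{1,2w_s\},\qquad|w_s-\tilde w_s|\le2\chi w_s .
\]

Expand using \eqref{eq:z}, and replace $w_s$ by $\tilde w_s$ in the terms with $j=0$. Collecting the coefficient $\Gamma_i$ of each $\xi_i$ gives
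\[
\sum_sw_s(z_s-u_s)=\sum_i\Gamma_i\xi_i+\sum_s(w_s-\tilde w_s)M_{s,0}\nu_s .
\]
The last sum has norm at most $2\chi\gamma_0bW$. Each $\Gamma_i$ is $\F_{i-1}$-measurable, and the triangle inequality over $j$ gives
\[
\Big(\sum_i\|\Gamma_i\|^2\Big)^{1/2}\le\gamma_0\|\tilde w\|+\sum_{j\ge1}\gamma_j\|w\|\le\gamma\sqrt{2W}.
\]

Apply Lemma~\ref{lem:pin} with $c_i=b\|\Gamma_i\|$, $\lambda=\ell$ and $\sigma^2=2\gamma^2b^2n$, for every $a$, $R$ and $n\in\{1,\dots,T\}$. The total failure probability is at most $2|\mathcal R|T^2e^{-\ell}=\beta$. Outside this event, the choice $n=\lceil W\rceil\le2W$ gives
\[
\Big\|\sum_i\Gamma_i\xi_i\Big\|\le2\gamma b\sqrt{n\ell}\le3\gamma b\sqrt{W\ell}.
\]
Add the two bounds and divide by $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:noise}, which does not depend on $p$. Fix $p$ and write $\rho=\rho(p)$.

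\emph{Bias.} For $s\ge a=a(R)$, \eqref{eq:w} gives
\[
d(p_s,p)\le R+d(p_s,p_a)\le3R+R\,\frac{\log(1/w_s)}{\log T}.
\]
By Jensen's inequality,
\[
\sum_{s\ge a}\frac{w_s}{W}\log\frac1{w_s}\le\log\frac TW\le\log T .
\]
The weighted mean of $d(p_s,p)$ is therefore at most $4R$, and $\|m_{a,R}-f(p)\|\le\delta_{a,R}+4LR$. Also $\|z_s-u_s\|\le\gamma b$ for every $s$.

Hence $(f(p),L)$ is feasible in \eqref{eq:prog}, and the optimal $L'$ is at most $L$. The error is thus at most twice the right-hand side of any constraint, evaluated at $L'=L$.

\emph{Choice of scale.} Let $R^*=\max\{2\rho,\Pi/2\}/L$. If $LR^*>\gamma b$, use the first constraint. As $Ld(p_{s^*},p)\le\rho$, the error is at most $2\gamma b+2\rho\le6\rho+\Pi$.

Otherwise, since $\rho\ge\gamma b/\sqrt T$, some $R\in\mathcal R$ lies in $[R^*,2R^*)$. Let $\alpha$ attain \eqref{eq:rho}, and let $J=\{s:d(p_s,p)\le R\}$. By Markov's inequality, $\alpha$ gives $J$ mass at least $1/2$. So $J$ is nonempty and $\|\alpha\|\ge1/(2\sqrt{|J|})$.

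Every $s\in J$ has $s\ge a(R)$ and $d(p_s,p_{a(R)})\le2R$, so it has weight one. Thus $W\ge|J|$ and $\gamma b\sqrt{\ell/W}\le2\rho$. It follows that
\[
\delta_{a(R),R}+4LR\le6\rho+\frac{2\Pi^2}{LR^*}+8LR^*\le22\rho+8\Pi .
\]

Finally, for $p=p_t$ we have $d(p_{s^*},p)=0$ and so $u_{s^*}=u_t$. The first constraint alone then bounds the error by $2\gamma b$.
\end{proof}

\begin{remark}[Comparison with AdaL-IE]\label{rem:cmp}
Let $\alpha$ attain \eqref{eq:B} and put $\alpha'[i]=\sum_{\tau>i}\alpha[\tau]P_{\tau,i+1}$. Then $\sum_i\alpha'[i]\ge1$, $\|\alpha'\|^2\le\alpha^\top Q\alpha$ and $\sum_i\alpha'[i]d(p_i,p_t)=q_t^\top\alpha$. Normalizing $\alpha'$ gives
\[
\rho(p_t)\le\max\big\{1,\gamma b\sqrt{\ell/V}\big\}\,\mathcal B_t .
\]
No reverse inequality holds. Take $A=B=C=1$, with $d=d_\star$ or $d=|t-t'|$. Then $q_t[\tau]\ge\tau^{-1}\sum_{i<\tau}|i-t|\ge t/4$, so $\mathcal B_t\ge Lt/4$. In contrast, $\rho(p_t)\le3b\sqrt\ell$, and Anc-IE never errs by more than $6b$.
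\end{remark}

\subsection{Extensions to Controller Learning and Non-Linear Systems}
\textbf{Learning-from-Observations:}
Theorem~\ref{thm:upper} holds for all $p$ at once. It therefore also bounds the error of $\hat f$ at the outputs that the learner reaches when it later uses $\hat f$ as a controller.

\textbf{Uncertain and Non-Linear Systems:}
Let $x_{t+1}=g_t(x_t)+u_t+\epsilon_t$ and $y_t=x_t+\nu_t$. Suppose the learner has a model $\hat g_t$ that is uniformly within $\eta$ of $g_t$, and whose Jacobian is $K$-Lipschitz with norm at most $\gamma_0$. By Taylor's theorem, $z_t=y_{t+1}-\hat g_t(y_t)$ satisfies \eqref{eq:z} with $M_{t,0}=-\nabla\hat g_t(x_t)$ and $M_{t,1}=M_{t,2}=I$, up to a remainder of norm at most $\eta+Kb^2/2$.

Since $M_{t,0}$ is $\F_{2t-1}$-measurable, the martingale argument is unchanged. After adding the remainder bound to each constraint in \eqref{eq:prog}, Theorem~\ref{thm:upper} holds with the extra error $2\eta+Kb^2$.

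\section{OPTIMALITY IN CLOSED LOOP}
The lower bounds below apply to all estimators, including those that know $L$.

\subsection{The Bias--Variance Term}
We first show that $\rho$ is necessary for every system and distance, and near every feedback law with some slack. Let the learner see $y_0,\dots,y_T$, and suppose $\|B_t\|\le\bar B$. Fix unit vectors $e$ and $e_t$ with $B_te=\|B_te\|e_t$.

Take any fixed $x_0$, any $L/2$-Lipschitz $f_0$, and any independent centered noise terms bounded by $b/2$. Add $\frac b4\theta_te_t$ to $\epsilon_t$, with independent uniform signs $\theta_t$, and call this instance $\PP_0$. Define $\rho_0$ by \eqref{eq:rho}, with $\gamma b\sqrt\ell$ replaced by $\sigma=(b/\bar B)\sqrt{\log(1/\beta)}$.

\begin{proposition}\label{prop:rho}
Let $\beta\le1/16$ and $0<\delta\le b/\bar B$. Suppose $\PP_0(\rho_0(p)\ge\delta)\ge1/2$ for a fixed $p$. Then there is an instance $\PP_1$ such that every estimator of $f(p)$ errs by at least $\delta/16$, with probability greater than $\beta$, under $\PP_0$ or $\PP_1$.
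\end{proposition}

\begin{proof}
Put $g=\max\{0,\delta-Ld(\cdot,p)\}$, $f_1=f_0+ge/8$ and $m_t=g(p_t)\|B_te\|/(2b)\le1/2$. Under $\PP_1$, use $f_1$, give $\theta_t$ conditional mean $m_t$, and subtract $\frac b4m_te_t$ from $\epsilon_t$. This is an instance. The subtracted term cancels the change of input, so the outputs are the same function of the underlying variables. The likelihood ratio is $\Lambda=\prod_t(1+m_t\theta_t)$.

Let $E=\{\rho_0(p)\ge\delta\}$ and $g_t=g(p_t)$. On $E$, unless all $g_t$ vanish, the choice $\alpha[t]\propto g_t$ gives
\[
\delta\le\delta+\frac{\sigma(\sum_tg_t^2)^{1/2}-\sum_tg_t^2}{\sum_tg_t}.
\]
Hence $\sum_tg_t^2\le\sigma^2$ on $E$. There we have $\sum_tm_t^2\le\frac14\log(1/\beta)$, and so $\prod_t(1-m_t^2)\ge\beta^{1/3}$. Successive conditioning gives $\E_0[\Lambda^{-1}\prod_t(1-m_t^2)]=1$. By Cauchy--Schwarz, every $F\subseteq E$ therefore satisfies $\PP_1(F)\ge\beta^{1/3}\PP_0(F)^2$.

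Let $F$ be the part of $E$ where the estimate is at distance less than $\delta/16$ from $f_0(p)$. If the conclusion fails for $\PP_0$, then $\PP_0(F)\ge7/16$, and so $\PP_1(F)>\beta$. On $F$, the distance from $f_1(p)$ exceeds $\delta/16$.
\end{proof}

If $\beta\le1/T$ and $L_+/L_-\le e^T$, then $\rho$ and $\rho_0$ agree up to a factor depending only on $\gamma\bar B$.

\subsection{The Price of Feedback}
Consider the system with $B_t=C_t=I_2$ and
\begin{equation}\label{eq:hard}
A_t=0\ \ (t\text{ even}),\qquad A_t=\operatorname{diag}(1,t/T)\ \ (t\text{ odd}).
\end{equation}
Take either $d=\|y-y'\|$ with any $b$, or $d=d_\star$ with $b\ge T^2$, which makes the time term negligible. Here $\gamma=3$ and $\Pi=b\sqrt{L\log T}$.

\begin{theorem}\label{thm:price}
Let $T$ exceed a universal constant, and let $T^{-1/4}\le L\le1/\log T$. For every estimator, there is an instance of \eqref{eq:hard} with independent noise terms in which, with probability at least $1/3$, some $t<T$ satisfies
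\[
\|\hat u_t-u_t\|\ge\frac{\Pi}{24}\quad\text{and}\quad\rho(p_t)\le10\,b\sqrt\ell\,T^{-1/4}.
\]
If $(\epsilon_t)$ and $(\nu_t)$ must also each be identically distributed, the same holds with $b\sqrt L$ in place of $\Pi$.
\end{theorem}

For $\ell=O(\log T)$, these times have $\rho(p_t)/\Pi=O(T^{-1/8})$. So no estimator satisfies Theorem~\ref{thm:upper} with a bound $O(\rho)+o(\Pi)$.

\begin{proof}
Let $n=\lceil1/L\rceil\le2/L$ and $Z=2n^2bT$.

\emph{Feedback laws.} The second coordinate starts at zero, has no noise, and receives the constant input $Z$. It equals $Z$ at odd times and $Z(1+(t-1)/T)$ at even times $t\ge2$. Thus each even time has its own horizontal line in the output plane, and the odd times share one. These lines are at least $2n^2b$ apart.

Choose numbers $|\vartheta_t|\le nb$ for odd $t$. Let $f[1]=\vartheta_t$ on the line of time $t-1$. On the segment $|y[1]|\le3nb$ of the shared line, let $f[1]=0$ in model~0 and $f[1]=-y[1]/n$ in model~1. In both models $f[1]$ is $1/n$-Lipschitz, so it has a $1/n$-Lipschitz extension to the plane. From now on we write only first coordinates.

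\emph{Equal output laws.} Let $x_0=0$, with no noise at even times. Independently for each odd $t$, let $S_t$ be a sum of $n$ independent uniform $\pm b/2$ variables, and let $\eta_t$ be its last summand. Set
\[
\begin{array}{c|ccc}
&\vartheta_t&\nu_t&\epsilon_t\\\hline
\text{model }0&S_t-\eta_t&\eta_t&0\\
\text{model }1&S_t&0&S_t/n-\eta_t
\end{array}
\]
By symmetry, $\E[\eta_t\mid S_t]=S_t/n$. Conditionally on $(\vartheta_t)$, each model is therefore an instance with independent noise terms. In both,
\[
(y_t,y_{t+1})=(S_t,\,S_t-\eta_t)\qquad(t\text{ odd}).
\]
The outputs have the same law, but $u_t=0$ in model~0 and $u_t=-y_t/n$ in model~1.

\emph{A large output that recurs.} Choose an integer $m\equiv n\pmod 2$ between $\frac14\sqrt{n\log T}$ and $\frac12\sqrt{n\log T}$. Note that $m\le n/2$. We use the standard bound $2^{-n}\binom nk\ge e^{-nD}/(n+1)$, where $D\le(2k/n-1)^2$ is the binary relative entropy of $k/n$ from $1/2$. It gives
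\[
\PP(S_t=mb/2)\ge\frac{e^{-m^2/n}}{n+1}\ge\frac1{3\sqrt T}.
\]
Let $J$ be the set of odd $t<T$ with $y_t=mb/2$. By Chebyshev's inequality, $|J|\ge\sqrt T/8$ with probability $1-o(1)$. On this event, uniform weights on $J$ give, for $t\in J$,
\[
\rho(p_t)\le b/T+3b\sqrt{8\ell}\,T^{-1/4}\le10b\sqrt\ell\,T^{-1/4}.
\]

At $t=\min J$, the two possible inputs differ by $mb/(2n)\ge\Pi/12$. The estimate is at least $\Pi/24$ from one of them. So in one model the claimed event has probability at least $1/2-o(1)$, and the same is true for some fixed value of $(\vartheta_t)$.

\emph{Identically distributed noise.} Let $\sigma=b/(4\sqrt{\log T})$. Draw all variables as independent centered Gaussians, with noise at all times and the following variances in units of $\sigma^2$:
\[
\begin{array}{c|cccc}
&\vartheta_t&\nu_t&\epsilon_t&x_0\\\hline
\text{model }0&n-1&1&0&0\\
\text{model }1&n-2+1/n&0&2-1/n&1
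\end{array}
\]
In both models, $y_0$ and the pairs $(y_t,y_{t+1})$ for odd $t$ are independent. The variance of $y_0$ is $\sigma^2$, and each pair has variances $n\sigma^2$ and covariance $(n-1)\sigma^2$.

Replace by zero any $\vartheta_t$ larger than $nb$ in modulus, and any other drawn variable larger than $b$. This restores the required bounds, preserves centering and independence, and changes each output law by $O(T^{-3})$ in total variation.

Now let $J$ consist of the odd $t<T$ with
\[
0\le\frac{y_t}{\sigma\sqrt n}-\frac12\sqrt{\log T}\le T^{-1/4}.
\]
This event has probability of order $T^{-3/8}$, so again $|J|\ge\sqrt T/8$ with probability $1-o(1)$. The spread of the outputs adds at most $bT^{-1/4}/2$ to $\rho(p_t)$, which keeps it within the stated bound. The inputs differ by at least $b/(8\sqrt n)\ge b\sqrt L/12$. Conclude as before.
\end{proof}

\subsection{Time-Invariant Systems}
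A positive price is not special to \eqref{eq:hard}. Below, the constants $L_0,c,c'>0$ depend only on $(A,B,C)$, and the $D_{t,j}$ are chosen independently of $t$.

\begin{theorem}\label{thm:lti}
Let the system be time-invariant and strongly observable, and let $d=d_\star$.
\begin{enumerate}
\item[(a)] If $\im A\cap\im B=\{0\}$, then Theorem~\ref{thm:upper} holds with $\Pi=0$, using window $r+1$.
\item[(b)] Suppose $\im A\cap\im B\ne\{0\}$, $A$ has spectral radius below one, and $L\le L_0$. There are two instances such that, for every $T$ and $t$, every estimator has $\|\hat u_t-u_t\|\ge cLb$ with probability at least $1/2$ on one of them. In both, $(\epsilon_t)$ and $(\nu_t)$ are i.i.d.\ sequences that are uncorrelated with each other, though not independent.
\item[(c)] Suppose $A$ is invertible, $C$ is injective, and $L\le L_0$. With probability at least $1-\beta$, a variant of Anc-IE has $\|\hat u_t-u_t\|\le c'(\rho(p_t)+Lb)$ for all $1\le t<T$.
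\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose the noise-free outputs $y_{t+1},\dots,y_{t+r+1}$ vanish. Then $Ax_t+Bu_t=x_{t+1}=0$, so $Bu_t=0$. Strong observability makes $B$ injective, so $u_t=0$. Hence $u_t$ is a linear function of these outputs, and we may take $D_{t,0}=0$.

(b) Choose $\bar x,\bar u$ with $A\bar x=B\bar u\ne0$. If $C\bar x=0$, the state $\bar x$ and the inputs $-\bar u,0,0,\dots$ would give zero outputs, contradicting strong observability. So we may normalize $\|C\bar x\|=1$. Set
\[
h=\frac{b}{2\max\{1,\|\bar x\|,\|B\bar u\|\}},\qquad\mu=\sqrt{\frac{L}{2\|\bar u\|}} .
\]
Choose $L_0$ so that $\mu<1$ and $\mu\sum_{k\ge0}\|CA^kB\bar u\|\le1/2$.

Let $(\theta_t,\zeta_t)$ be i.i.d.\ pairs of uniform signs with correlation $\mu$. Thus $\E[\theta_t\mid\zeta_t]=\mu\zeta_t$ and $\E[\zeta_t\mid\theta_t]=\mu\theta_t$. With $\tilde x_0=0$, define
\[
\tilde x_{t+1}=A\tilde x_t+h\mu\zeta_tB\bar u,\qquad y_t=C\tilde x_t+h\theta_tC\bar x .
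\]
These outputs solve \eqref{eq:sys} in two ways:
\[
\begin{array}{c|cc}
&\text{instance }0&\text{instance }1\\\hline
x_t&\tilde x_t+h\mu\zeta_t\bar x&\tilde x_t\\
u_t&0&h\mu^2\theta_t\bar u\\
\nu_t&h(\theta_t-\mu\zeta_t)C\bar x&h\theta_tC\bar x\\
\epsilon_t&h\mu\zeta_{t+1}\bar x&h\mu(\zeta_t-\mu\theta_t)B\bar u
\end{array}
\]
Assumption~\ref{as:noise} holds if the signs are revealed in the order $\zeta_0,\theta_0,\zeta_1,\dots$ in instance~0, and $\theta_0,\zeta_0,\theta_1,\dots$ in instance~1.

Since $\|C\tilde x_t\|\le h/2$, clipping $2\langle C\bar x,y_t\rangle/h$ to $[-1,1]$ returns $\theta_t$. The input of instance~1 is therefore a function of $y_t$ with Lipschitz constant $2\mu^2\|\bar u\|=L$. The two instances have the same outputs, and their inputs always differ by $hL/2$. Any estimate is at least $hL/4$ from one of them.

(c) For $s,t\ge1$, write $d=d(p_s,p_t)$ and $d_-=d(p_{s-1},p_{t-1})$. Subtract the state equations for $x_s$ and $x_t$, and use $\|u_{s-1}-u_{t-1}\|\le Ld_-$. Since $A$ is invertible and $C$ has a left inverse, there is $c_1\ge1$ such that, for $L\le1$,
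\[
d\le c_1(d_-+b),\qquad d_-\le c_1(d+Ld_-+b).
\]
If $L\le1/(2c_1)$, the second inequality gives $d_-\le2c_1(d+b)$.

Run Anc-IE on the times $1,\dots,T-1$, with $\kappa=0$ and the metric $\tilde d(s,t)=c_1(d_-+b)\mathbf 1_{s\ne t}$. The inputs are $L$-Lipschitz for $\tilde d$. Each weight $w_s$ is now $\F_{2s-1}$-measurable, so Lemma~\ref{lem:noise} holds with $\tilde w_s=w_s$. The proof of Theorem~\ref{thm:upper} bounds the error by $44$ times the benchmark \eqref{eq:rho} for $\tilde d$.

To bound that benchmark, take the minimizer for $\rho(p_t)$ and move its mass at time $0$ to time $t$. This does not increase the bias term, and it multiplies the norm by at most $\sqrt2$. Finally use $\tilde d\le3c_1^2(d+b)$.
\end{proof}

\begin{remark}[The error in (b) is not explained by $\rho$]
Fix $L$, and let $T\to\infty$ with $b\ge T^2$, $\ell=O(\log T)$ and $t=T-1$. The last $k$ pairs of signs determine $y_t/b$ up to an error that vanishes as $k\to\infty$. For fixed $k$, every pattern occurs at a positive fraction of the times with probability $1-o(1)$. Uniform weights on the matching times show that $\rho(p_t)/b\to0$ in probability.
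\end{remark}

\begin{remark}[The bound $\mathcal B_t$ is unattainable in closed loop]
In the same regime, take $A=1/2$ and $B=C=1$, so that $\|Q\|\le5$. With probability at least $4^{-k}$, the last $k$ pairs up to time $t$ equal $(1,1)$. Let $\alpha$ be uniform on the times $\tau$ preceded by $2k$ such pairs, which form a positive fraction of all times with probability $1-o(1)$. On these events, each such $\tau$ has $q_t[\tau]\le T+O(2^{-k}b)$, and so
\[
\mathcal B_t\le O(2^{-k}Lb)+o(b).
\]
For a large fixed $k$, this is below half the distance between the two possible inputs. Hence, for fixed $\beta<4^{-k}/2$ and large $T$, no estimator satisfies $\PP(\|\hat u_t-u_t\|>\mathcal B_t)\le\beta$ on both instances.
\end{remark}

\section{OPTIMALITY IN OPEN LOOP}
When $\kappa=0$, the factors $\gamma$ and $\log T$ can be removed for known $L$ and a fixed time $t$. We drop strong observability. The learner sees $y_0,\dots,y_T$ and, as in \cite{curi}, knows $\hat x_0$, where $\xi_{-1}=x_0-\hat x_0$ is centered and bounded by $b$. After subtracting the response to $\hat x_0$, the stacked outputs are $y=Gu+N\xi$ for known matrices $G,N$. Define
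\begin{align*}
U&=\{v:\|v_s-v_{s'}\|\le Ld(s,s')\ \ \forall s,s'\},\\
\mathcal S_\lambda&=\{\sigma:\textstyle\max_i\|\sigma_i\|\le b,\ \sum_i\|\sigma_i\|^2\le2\lambda b^2\},\\
\omega_t(\lambda)&=\sup\{\|v_t\|:v\in U,\ Gv\in N\mathcal S_\lambda\}.
\end{align*}
Let $\lambda_0=\log(2/\beta)$ and $\omega_t=\omega_t(\lambda_0)$. The minimax error $\mathcal E_t$ is the infimum of all $\delta$ for which some estimator has $\PP(\|\hat u_t-u_t\|>\delta)\le\beta$ on every instance.

\begin{theorem}\label{thm:open}
For every system with $n_u=1$,
\[
\omega_t/4\le\mathcal E_t\le\omega_t,
\]
and a linear estimator attains the upper bound. For general $n_u$,
\[
\omega_t/4\le\mathcal E_t\le4\sqrt{1+n_u\log5/\lambda_0}\;\omega_t .
\]
If the noise is restricted to mutually independent i.i.d.\ sequences, the lower bound holds with $4$ replaced by $10\sqrt{\max\{n_x,n_y\}}$. In the setting of \eqref{eq:B}, $\omega_t\le\mathcal B_t$.
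\end{theorem}

\begin{proof}
\emph{Upper bound.} Assume $\omega_t(\lambda)<\infty$ and fix a unit vector $e$. The function
\[
\phi(y)=\sup\{e^\top v_t:v\in U,\ y-Gv\in N\mathcal S_\lambda\}
\]
is concave, and $\phi(0)\le\omega_t(\lambda)$. It is nonnegative near zero, because the measurement noise makes $N\mathcal S_\lambda$ a neighborhood of zero. So it has a supergradient $w_e$ at zero. Put $g=N^\top w_e$. By the symmetry of $U$ and $\mathcal S_\lambda$, every $v\in U$ satisfies
\[
|e^\top v_t-w_e^\top Gv|+\max_{\sigma\in\mathcal S_\lambda}g^\top\sigma\le\omega_t(\lambda).
\]

Since $\mathcal S_\lambda$ is an intersection of two norm balls, duality gives a splitting $g=g'+g''$ with
\[
\max_{\sigma\in\mathcal S_\lambda}g^\top\sigma=b\sum_i\|g_i'\|+b\sqrt{2\lambda}\,\|g''\|.
\]
The first term always bounds $|g'^\top\xi|$. By Lemma~\ref{lem:pin}, the second bounds $|g''^\top\xi|$ with probability at least $1-2e^{-\lambda}$. On that event, $|w_e^\top y-e^\top u_t|\le\omega_t(\lambda)$. Taking $\lambda=\lambda_0$ settles the case $n_u=1$.

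In general, let $e$ range over a $1/2$-net of the sphere with at most $5^{n_u}$ points, and take $\lambda=\lambda_0+n_u\log5$. Choose $\hat u_t$ to minimize $\max_e|e^\top\hat u_t-w_e^\top y|$. With probability at least $1-\beta$,
\[
\|\hat u_t-u_t\|\le2\max_e|e^\top(\hat u_t-u_t)|\le4\omega_t(\lambda).
\]
Scaling $v$ and $\sigma$ shows that $\omega_t(\lambda)\le\sqrt{\lambda/\lambda_0}\,\omega_t$.

\emph{Lower bound.} Let $v\in U$ and $\sigma\in\mathcal S_{\lambda_0}$ satisfy $Gv=N\sigma$. Write $\sigma_i=3bm_ie_i$ with $m_i\ge0$ and $\|e_i\|=1$. Consider the two instances
\[
u=\pm\tfrac14v,\qquad\xi_i=\tfrac{3b}4\theta_ie_i\mp\tfrac14\sigma_i,
\]
where the $\theta_i$ are independent signs with means $\pm m_i$. The outputs are the same function of the signs in both.

Since $m_i^2\le1/9$ and $\sum_im_i^2\le2\lambda_0/9$, the squared Hellinger affinity of the two laws of the signs is
\[
\textstyle\prod_i(1-m_i^2)\ge e^{-\lambda_0/4}.
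\]
By Le Cam's inequality \cite{tsybakov}, the two error probabilities of any test sum to at least half the squared affinity. One of them is thus at least $\frac14(\beta/2)^{1/4}>\beta$. Hence $\mathcal E_t\ge\|v_t\|/4$.

For i.i.d.\ noise, let $n=\max\{n_x,n_y\}$ and $h=b/\sqrt n$. Give each noise coordinate, independently, the density $\psi^2$, where $\psi(x)=h^{-1/2}\cos(\pi x/(2h))$ on $[-h,h]$. As $\|\psi'\|_{L^2}=\pi/(2h)$, shifts of this density by $\pm s$ have squared affinity at least $1-(\pi s/h)^2$. For $u=\pm v/(3\pi\sqrt n)$, the factor for coordinate $j$ of $\xi_i$ is then at least $1-(\sigma_i[j]/(3b))^2$. The same calculation applies, and $3\pi<10$.

\emph{Comparison.} Write \eqref{eq:adal} as $Ky$, with $\alpha$ attaining \eqref{eq:B}. For $v,\sigma$ as above, $v_t=(v_t-KGv)+KN\sigma$. The triangle and Cauchy--Schwarz inequalities give
\[
\|v_t\|\le Lq_t^\top\alpha+b\sqrt{2\lambda_0\,\alpha^\top Q\alpha}\le\mathcal B_t,
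\]
because $2\lambda_0b^2\le V$.
\end{proof}

For $n_u=1$, $\omega_t$ is the value of a second-order cone program, and the optimal weights are its Lagrange multipliers.

Consider the integrator of Remark~\ref{rem:cmp} with $d=|t-t'|$. Averaging $h\le T-t$ consecutive entries of $v$ gives $\omega_t\le Lh+b\sqrt{6\lambda_0/h}$. For $L\le b$ and large $T-t$, the optimal error is therefore $O((Lb^2\lambda_0)^{1/3})$, whereas $\mathcal B_t\ge Lt/4$.

\section{CONCLUSION}
We replaced the AdaL-IE bound by optimal bounds for both open and closed loop. Under feedback, the hindsight bias--variance trade-off is attainable up to an additive term of order $b\sqrt{L\log T}$, and no smaller term suffices for all time-varying systems.

Two gaps remain. If the noise sequences are i.i.d.\ and mutually independent, our upper and lower bounds on the price differ by a factor $\sqrt{\log T}$. In open loop with vector inputs, our bounds match up to a universal constant only when $n_u=O(\log(1/\beta))$.

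\end{document}
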